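\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Performance Limits of Segmented
Compressive Sampling: Sums versus Contrasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the capacity and sampling rate bounds of
Fang, Vorobyov, and Jiang for segmented compressive sampling (CS), including
the condition for equality. The proof rests on one identity: a full group of
samples uses every sub-sample once, so all full groups have the same sum. The
penalty for correlation is therefore the loss from sending one number several
times over a Gaussian channel. For a partial group, a single correlation
coefficient replaces the identity. No determinant is evaluated and no
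eigenvector equation is solved. The argument also shows that the upper bound
needs no primality assumption, and that the sampling rate bounds hold at every
signal length.
\end{abstract}

\section{Introduction}
In compressive sampling (CS), a signal ${\bf x}\in\mathbb{R}^n$ is estimated
from the $m$ noisy samples
\begin{equation}
  {\bf y}={\bf \Phi x}+{\bf z}
  \label{eq:system}
\end{equation}
where ${\bf \Phi}$ is a random $m\times n$ matrix and ${\bf z}$ is noise. In an
analog implementation, each row of ${\bf \Phi}$ normally costs one branch of
mixer and integrator (BMI). The segmented CS of Taheri and Vorobyov \cite{TV}
reads each BMI several times per period, and forms additional samples by adding
up readings of different BMIs. These samples need no new BMIs, but they are
correlated with the original ones.

Sarvotham, Baron, and Baraniuk \cite{SBB} bounded the sampling rate of CS from
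below by comparing the rate-distortion function of the signal with the capacity
of the channel in (\ref{eq:system}). Fang, Vorobyov, and Jiang \cite{FVJ} found
the penalty that the correlation in segmented CS adds to this comparison. Their
main result is a capacity bound in two cases \cite[Theorems 1 and 3]{FVJ}, from
which two sampling rate bounds follow \cite[Theorems 2 and 4]{FVJ}. Their proof,
the only one known to us, evaluates the determinant of the $m\times m$
covariance matrix of ${\bf y}$. The first case uses a block determinant formula.
The second uses two recursively defined families of block matrices and a lemma
that finds three eigenspaces and their dimensions.

In this paper, we prove all four theorems without these computations. Each
group of samples is rotated into its sum and a set of contrasts, that is,
combinations whose coefficients add up to zero. The contrasts have the same
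variance as ordinary samples and cause no penalty. The sums are handled by one
observation: those of full groups are all the same random variable. If the
additional group is partial, there are just two sums, and we take their sum and
difference.

The tools are classical. The rotation is Helmert's \cite{Lancaster}, and
Lemma~\ref{lem:scalar} below is the usual bound for parallel Gaussian channels
\cite{CT}. Separating totals from contrasts is standard for resolvable block
designs in statistics. The full groups used in \cite{FVJ} form an
affine-resolvable design, and our remark after Theorem~\ref{thm:cap2} is an
analogue of the optimality of such designs, proved by Bailey, Monod, and Morgan
\cite{BMM}. The bounds themselves are due to \cite{FVJ}. Our contribution is
their derivation from the common sum, which uses no lemma of that paper.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:main} states the
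theorems, numbered as in \cite{FVJ}. Section~\ref{sec:num} works through an
example, and Section~\ref{sec:concl} concludes. The capacity bounds are proved
in the Appendices.

\section{Problem formulation, assumptions and preliminaries}
\label{sec:model}

\subsection{Preliminaries}
Write ${\bf w}={\bf \Phi x}$ for the noiseless samples, ${\bf \Sigma}_W$ for
their covariance matrix, and $\delta=m/n$ for the sampling rate. The noise is
${\bf z}\sim\mathcal{N}(0,{\bf I}_m)$, and ${\bf x}$, ${\bf \Phi}$, ${\bf z}$
are independent. Logarithms are to base 2. The capacity bounds need only the
following fact from information theory.

\begin{lemma}
\label{lem:scalar}
Let ${\bf v}\in\mathbb{R}^m$ be a zero-mean random vector, independent of
${\bf z}$, whose entries have variances $P_1,\dots,P_m\geq0$. Then
\begin{equation*}
  I({\bf v};{\bf v}+{\bf z})\leq\frac12\sum_{i=1}^m\log(1+P_i)
\end{equation*}
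with equality if and only if
${\bf v}\sim\mathcal{N}(0,{\rm diag}(P_1,\dots,P_m))$.
\end{lemma}
\begin{IEEEproof}
Let $f$ be the density of ${\bf v}+{\bf z}$, and let $f_0$ be that of
$\mathcal{N}(0,{\rm diag}(1+P_i))$. With $h$ denoting differential entropy, the
left side is $-\int f\log f-h({\bf z})$ and the right side is
$-\int f\log f_0-h({\bf z})$. The gap is the relative entropy
$\int f\log(f/f_0)$, which is nonnegative and vanishes exactly when $f=f_0$.
Dividing the characteristic functions of $f$ and $f_0$ by that of ${\bf z}$,
which has no zeros, turns $f=f_0$ into the stated condition on ${\bf v}$.
\end{IEEEproof}

\subsection{Stochastic Signal Assumptions}
The entries of ${\bf x}$ are independent and identically distributed (i.i.d.),
with $\gamma=\E[x_1^2]\in(0,\infty)$. Their mean need not be zero. For a
distortion measure $d\geq0$, the rate-distortion function is
\begin{equation*}
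  R(D)=\inf\{I(x_1;\hat x_1):\E[d(x_1,\hat x_1)]\leq D\}.
\end{equation*}
A distortion $D$ is \emph{achievable} if some estimate $\hat{\bf x}$, computed
from ${\bf y}$ and possibly ${\bf \Phi}$, satisfies
$\frac1n\sum_p\E[d(x_p,\hat x_p)]\leq D$.

\subsection{Samples Assumptions}
We use the sampling matrices of \cite{FVJ}. There are $m_o$ original rows and
$m_e$ additional rows, so $m=m_o+m_e$. The \emph{extension rate} is
$\alpha=m_e/m_o$. The entries $\phi(b,p)$ of the original rows are i.i.d.\ with
mean 0 and variance $1/n$. The columns are split into $m_o$ segments $S_t$ of
length $n/m_o$. We index both the original rows $b$ and the segments $t$ by the
integers modulo $m_o$.

Row $i$ of ${\bf \Phi}$ is described by a map $\pi_i$: on segment $t$, it copies
the original row $\pi_i(t)$. The original rows are thus the constant maps, and
they form the first \emph{group}. The additional rows are of one of two kinds,
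labeled as in \cite{FVJ}.
\begin{list}{}{\setlength\labelwidth{3.5em}\setlength\leftmargin{4em}}
\item[(M9a)] They are $m_e\leq m_o$ distinct cyclic shifts $t\mapsto\pi(t+j)$
  of one permutation $\pi$. These rows form one group.
\item[(M9b)] The number $m_o$ is prime, $\alpha\in\{1,\dots,m_o-1\}$, and
  $\alpha$ distinct nonzero slopes $a$ are chosen modulo $m_o$. Each slope gives
  a group, consisting of the $m_o$ maps $t\mapsto j+at$.
\end{list}
A group is \emph{full} if it has $m_o$ rows. Each sample is a sum of $m_o$
\emph{sub-samples}:
\begin{equation*}
  w_i=\sum_t u_{\pi_i(t),t},\qquad
  u_{b,t}=\sum_{p\in S_t}\phi(b,p)x_p.
\end{equation*}

\begin{lemma}
\label{lem:groups}
Every sample has mean 0 and variance $\gamma$. Moreover:
\begin{enumerate}
\item[(i)] two samples in the same group share no sub-sample and are
  uncorrelated;
\item[(ii)] two samples in different groups share one sub-sample and have
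  covariance $\gamma/m_o$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The $\phi(b,p)$ have mean 0 and are independent of each other and of ${\bf x}$.
Hence the products $\phi(b,p)x_p$ are uncorrelated, with mean 0 and variance
$\gamma/n$. So the sub-samples are uncorrelated, with mean 0 and variance
$\gamma/m_o$, and it remains to count the shared ones. Two maps in one group
differ at every $t$. A permutation agrees with a constant map exactly once.
Finally, for $a\neq a'$, the equation $j+at=j'+a't$ has exactly one solution
modulo a prime.
\end{IEEEproof}

In particular, $\gamma=\E\|{\bf w}\|_2^2/\E\|{\bf z}\|_2^2$ is the
signal-to-noise ratio used in \cite{FVJ}.

\section{Main results}
\label{sec:main}
The assumptions of Section~\ref{sec:model} hold throughout. Call a law of the
channel input ${\bf w}$ \emph{admissible} if it has mean 0 and covariance
${\bf \Sigma}_W$, as the law of ${\bf \Phi x}$ does. The capacity $C$ is the
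supremum of $I({\bf w};{\bf y})$ over admissible laws, where
${\bf y}={\bf w}+{\bf z}$.

The maximizing law will be $\mathcal{N}(0,{\bf \Sigma}_W)$. It does occur in the
sampling model: if the original rows are Gaussian and $x_p=\pm\sqrt\gamma$, then
the sub-samples are i.i.d.\ $\mathcal{N}(0,\gamma/m_o)$ given any value of
${\bf x}$.

\subsection{Case 1: $\alpha\leq1$}
\begin{theorem}
\label{thm:cap1}
Under (M9a), every admissible law satisfies
\begin{equation}
  I({\bf w};{\bf y})\leq\frac m2\log(\gamma+1)
  +\frac12\log\left[1-\left(\frac{\gamma}{\gamma+1}\right)^2\alpha\right]
  \label{eq:cap1}
\end{equation}
with equality if and only if ${\bf w}\sim\mathcal{N}(0,{\bf \Sigma}_W)$. Thus
$C$ equals the right side.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendices~\ref{app:common} and~\ref{app:one}.
\end{IEEEproof}

The expression in square brackets is at most 1 and exceeds
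$1-\gamma/(\gamma+1)=1/(\gamma+1)$. The whole penalty is therefore less than
$\frac12\log(\gamma+1)$, the amount that one more sample adds to the first term.
It follows that, for fixed $m_o$, the capacity increases with $m_e$ and is
largest at $\alpha=1$. This recovers \cite[Lemma 3]{FVJ} without calculus.

\begin{theorem}
\label{thm:rate1}
Under (M9a), for every $n$, an achievable distortion $D$ satisfies
\begin{equation}
  \delta\geq\frac{2R(D)}{\log(\gamma+1)}
  -\frac1n\,
  \frac{\log\left[1-\left(\frac{\gamma}{\gamma+1}\right)^2\alpha\right]}
  {\log(\gamma+1)}.
  \label{eq:rate1}
\end{equation}
\end{theorem}
\begin{IEEEproof}
The $x_p$ are independent, and $R$ is convex and nonincreasing \cite{CT}. As in
the usual converse to the rate-distortion theorem, this gives
\begin{equation*}
  nR(D)\leq\sum_pR\big(\E[d(x_p,\hat x_p)]\big)
  \leq\sum_pI(x_p;\hat x_p)\leq I({\bf x};\hat{\bf x}).
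\end{equation*}
By data processing, the independence of ${\bf x}$ and ${\bf \Phi}$, and the
chain rule,
\begin{equation}
  nR(D)\leq I({\bf x};{\bf y},{\bf \Phi})
  =I({\bf x};{\bf y}\mid{\bf \Phi})
  \leq I({\bf x},{\bf \Phi};{\bf y})=I({\bf w};{\bf y}).
  \label{eq:converse}
\end{equation}
The last step holds because both of its sides equal $h({\bf y})-h({\bf z})$.
Now insert (\ref{eq:cap1}) and divide by $\frac n2\log(\gamma+1)$.
\end{IEEEproof}

By the estimate after Theorem~\ref{thm:cap1}, the penalty in (\ref{eq:rate1}) is
less than $1/n$.

\subsection{Case 2: $\alpha=1,2,\dots,m_o-1$}
\begin{theorem}
\label{thm:cap2}
Under (M9b), every admissible law satisfies
\begin{equation}
  I({\bf w};{\bf y})\leq\frac m2\log(\gamma+1)
  -\left[\frac{\alpha+1}{2}\log(\gamma+1)
  -\frac12\log\big((1+\alpha)\gamma+1\big)\right]
  \label{eq:cap2}
\end{equation}
with equality if and only if ${\bf w}\sim\mathcal{N}(0,{\bf \Sigma}_W)$. Thus
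$C$ equals the right side.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendices~\ref{app:common} and~\ref{app:two}.
\end{IEEEproof}

The proof explains the two terms in square brackets. The first is what
$\alpha+1$ channel uses can carry with independent inputs. The second is what
they can carry when every input is the same group sum.

The variances in this proof are found without Lemma~\ref{lem:groups}(ii), which
serves only for the equality statement. Hence the inequality (\ref{eq:cap2})
holds for every $m_o$, prime or not, and for any number $\alpha$ of additional
full groups, provided that samples within a group share no sub-sample. Different
groups may overlap in any pattern. Consequently, no such choice of $\alpha$
groups has a larger capacity than (M9b).

\begin{theorem}
\label{thm:rate2}
Under (M9b), for every $n$, an achievable distortion $D$ satisfies
\begin{equation}
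  \delta\geq\frac{2R(D)}{\log(\gamma+1)}+\frac{\alpha+1}{n}
  -\frac1n\,\frac{\log[(1+\alpha)\gamma+1]}{\log(\gamma+1)}.
  \label{eq:rate2}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Insert (\ref{eq:cap2}) in (\ref{eq:converse}) and divide by
$\frac n2\log(\gamma+1)$.
\end{IEEEproof}

The penalty in (\ref{eq:rate2}) is at most $\alpha/n$. Since
$\alpha^2\leq(\alpha+1)m_o=\delta n$, it is at most $\sqrt{\delta/n}$. At a
bounded sampling rate, it thus tends to zero uniformly in $\alpha$ and $\gamma$.

\section{Numerical Results}
\label{sec:num}
Take $m_o=3$ and $\gamma=100$, the values used in the first numerical example of
\cite{FVJ}. Table~\ref{tab:example} lists the scalar channels produced by the
proof. Each contrast has variance 100, and a channel with input variance $P$
contributes $\frac12\log(1+P)$ bits. For $\alpha=2$, for instance, the nine
samples become six contrasts and three copies of one sum. This gives
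$C=3\log101+\frac12\log301\approx24.09$ bits. The last column shows the capacity
of $m$ uncorrelated samples.

\begin{table}[ht]
\centering
\caption{Scalar channels and capacity in bits for $m_o=3$ and $\gamma=100$.}
\label{tab:example}
\begin{tabular}{cccccc}
\hline
$\alpha$ & $m$ & Contrasts & Variances of the rotated sums & $C$
& $\frac m2\log101$\\
\hline
$0$   & 3 & 2 & $100$           & 9.99  & 9.99\\
$1/3$ & 4 & 2 & $157.7,\ 42.3$  & 13.03 & 13.32\\
$2/3$ & 5 & 3 & $181.6,\ 18.4$  & 15.88 & 16.65\\
$1$   & 6 & 4 & $200,\ 0$       & 17.14 & 19.97\\
$2$   & 9 & 6 & $300,\ 0,\ 0$   & 24.09 & 29.96\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:concl}
The performance limits of segmented CS found in \cite{FVJ} have been derived,
with their equality conditions, from the bound for parallel scalar channels. All
the correlation among the samples lies in the group sums, and the sums of full
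groups coincide. Each additional group therefore loses less than the information
in one sample, which is why the penalty in the sampling rate vanishes for long
signals.

\appendices
\section{Common Start of Proof for Theorems~\ref{thm:cap1} and~\ref{thm:cap2}}
\label{app:common}
Second moments are the same for all admissible laws, so we compute them for
${\bf w}={\bf \Phi x}$. For each $r$, fix an orthogonal $r\times r$ matrix
${\bf H}_r$ with first row $(1,\dots,1)/\sqrt r$. Each of its other rows adds up
to zero.

Let $k$ be the number of nonempty groups, counting the original one. Apply
${\bf H}_r$ to the samples of each group, where $r$ is the size of that group.
The first output of group $g$ is its normalized sum $s_g$. The remaining
outputs, $m-k$ in all, are the \emph{contrasts}.

By Lemma~\ref{lem:groups}(i), a group has covariance matrix $\gamma{\bf I}_r$,
so its outputs are also uncorrelated with variance $\gamma$. By
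Lemma~\ref{lem:groups}(ii), a sample outside a group has the same covariance
with every member of the group, and hence zero covariance with its contrasts.
Thus each contrast is uncorrelated with all other outputs.

Now apply ${\bf H}_k$ to $(s_1,\dots,s_k)$. Appendices~\ref{app:one}
and~\ref{app:two} show that these $k$ rotated sums are uncorrelated and give
their variances $P_1,\dots,P_k$. Together with the contrasts, they form a vector
${\bf v}={\bf Ow}$ with uncorrelated entries, where ${\bf O}$ is a fixed
orthogonal matrix. Since ${\bf Oz}\sim\mathcal{N}(0,{\bf I}_m)$,
Lemma~\ref{lem:scalar} gives
\begin{equation}
  I({\bf w};{\bf y})=I({\bf v};{\bf v}+{\bf Oz})
  \leq\frac{m-k}{2}\log(\gamma+1)+\frac12\sum_{g=1}^k\log(1+P_g).
  \label{eq:common}
\end{equation}
Equality holds if and only if ${\bf v}$ is Gaussian, that is, if and only if
${\bf w}\sim\mathcal{N}(0,{\bf \Sigma}_W)$.

\section{Completing Proof of Theorem~\ref{thm:cap1}}
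\label{app:one}
If $\alpha=0$, then $k=1$ and $P_1=\gamma$, so (\ref{eq:common}) is
(\ref{eq:cap1}). Otherwise $k=2$, and Lemma~\ref{lem:groups}(ii) gives
\begin{equation*}
  \E[s_1s_2]=\frac{m_om_e}{\sqrt{m_om_e}}\cdot\frac{\gamma}{m_o}
  =\gamma\sqrt\alpha.
\end{equation*}
Up to sign, the rotated sums are $(s_1\pm s_2)/\sqrt2$. They are uncorrelated
because $s_1$ and $s_2$ both have variance $\gamma$, and their variances are
$\gamma\pm\gamma\sqrt\alpha$. Hence
$(1+P_1)(1+P_2)=(\gamma+1)^2-\alpha\gamma^2$, and (\ref{eq:common}) becomes
(\ref{eq:cap1}). \hfill\IEEEQED

\section{Completing Proof of Theorem~\ref{thm:cap2}}
\label{app:two}
Here there are $k=\alpha+1$ groups, all full. By Lemma~\ref{lem:groups}(i), a
full group uses $m_o^2$ distinct sub-samples, so it uses each sub-sample exactly
once. Therefore
\begin{equation*}
  s_1=s_2=\dots=s_k=\frac1{\sqrt{m_o}}\sum_{b,t}u_{b,t}.
\end{equation*}
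The rotated sums are then $(\sqrt k\,s_1,0,\dots,0)$. They are uncorrelated,
with variances $((\alpha+1)\gamma,0,\dots,0)$, and (\ref{eq:common}) becomes
(\ref{eq:cap2}). \hfill\IEEEQED

\end{document}
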